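# When an Imperfectly Competitive Market Beats the Jungle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carbajal, Gallardo and Martinelli (2026) show that a market with occupational choice generates at least as much surplus as a coercive hierarchy (*the jungle*) if nobody can move prices by changing her occupation. Within their quasilinear model, with the same occupations available in both economies, we extend this ranking to markets in which individuals do move prices. We prove an inequality that contains their theorem and weighs the cost of market power against the cost of coercion. It implies that a pure market equilibrium does at least as well as the jungle, under every hierarchy and every choice of occupations, once the responsiveness of demand near the equilibrium price reaches a threshold of the order of the square root of the population. The constant in the threshold is best possible. In large replicas with strictly concave valuations, scarce resources and determinate prices, every market equilibrium outperforms the jungle by a margin proportional to the population. If individuals are moreover identical, with smooth and strictly convex trade sets, each strictly prefers every market equilibrium to every pure jungle equilibrium, symmetric or not.

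## 1. Introduction

In this paper, we ask how much competition a market needs in order to outperform allocation by force. We use the model of Carbajal, Gallardo and Martinelli (2026), henceforth CGM. Individuals first choose occupations, which fix their valuations and their feasible trades, following Makowski and Ostroy (1995). Goods are then allocated either at market-clearing prices or, following Piccione and Rubinstein (2007), by a hierarchy in which the strong take from the weak and pay nothing.

The main theorem of CGM (their Theorem 3) ranks the market weakly above the jungle in aggregate surplus when the market equilibrium is perfectly competitive, meaning that no change of occupation by one individual has any effect on prices. This is a demanding hypothesis. With strictly concave valuations, unchanged prices leave everyone else's trades unchanged, and hence the deviator's too. Perfect competition then requires that nobody's demand at the equilibrium price depend on her occupation.

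We obtain two main results.

The first concerns an arbitrary finite society and a pure market equilibrium with price $p^*$. Let $R_i$ bound the trades of individual $i$, and let $\delta_i$ be the largest price change she can cause. Fix a radius $\rho\le\|p^*\|$. Let the *depth* $A$ be the sum, omitting the largest term, of the individuals' least demand slopes over all occupations and all prices within $\rho$ of $p^*$. Theorem 1 shows that, for all occupations and hierarchies in the jungle,
$$
\text{market surplus}-\text{jungle surplus}\ \ge\ \tfrac12A\rho^2-\sum_iR_i\delta_i .
$$
The theorem of CGM follows on setting every $\delta_i$ to zero. Depth also limits price impact, and this yields a condition that does not mention competition: the market does at least as well as the jungle whenever
$$
A\rho\ \ge\ 2\Big(\sum_iR_i^2\Big)^{1/2}.
$$
The factor 2 cannot be lowered.

The second result concerns large replicas of a society with strictly concave valuations and scarce resources. Theorem 2 shows that the market leads every pure jungle equilibrium by a margin proportional to the population, provided average price impact is below a fixed positive level. If each distribution of occupations has at most one clearing price, this proviso can be dropped, and the lead holds against every occupational profile in the jungle. Under the same conditions, and with smooth and strictly convex trade sets, Theorem 3 removes the symmetry requirement from CGM's comparison for identical individuals (their Proposition 10) and makes the preference strict.

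Our treatment of the market builds on familiar ideas. That price impact vanishes in large economies with well-behaved prices goes back to Roberts and Postlewaite (1976); see also Hart (1979) and Roberts (1980). Guesnerie and Hart (1985), Cole and Tao (2016) and Feldman et al. (2016) study the resulting welfare losses. Near efficiency of the market does not rank the two institutions, since the jungle may be closer still to efficiency, as it is in Example 1. What the ranking needs is a lower bound on the cost of coercion that survives occupational choice.

That bound is related to work on rationing by Weitzman (1977), Glaeser and Luttmer (2003) and Bulow and Klemperer (2012). The closest is Albrecht, Tabarrok and Whitmeyer (2026). For one good under a price ceiling, they find that generically all submarkets but one are fully served or not served at all, and they bound misallocation using demand slopes. Our Lemma 1 is a counterpart of their corner pattern for many goods.

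Section 2 sets out the model. Section 3 bounds payoffs in the jungle from above, and Section 4 bounds payoffs in the market from below. Section 5 combines the bounds and shows that the threshold is sharp. The appendices treat specialized traders and prove an equal treatment property of large jungles.

## 2. Setting

A society $\mathcal S$ has $n$ individuals and $L$ commodities besides money. Individual $i$ chooses an occupation $\theta_i\in\Theta_i$, which gives her a set $Z_i(\theta_i)\subseteq\mathbb R^L$ of net trades and a valuation $v_i(\cdot,\theta_i)$ on that set. Her utility is her valuation plus her money holding. We maintain the basic assumptions of CGM.

**Assumption 1.** *For each $i\in\mathcal S$:*

*(a) $\Theta_i$ is a nonempty, compact, convex set of finite dimension;*

*(b) $Z_i$ is a continuous correspondence whose values are compact, convex and contain $0$;*

*(c) $v_i$ is continuous on the graph of $Z_i$ and concave in the trade;*

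*(d) $0\in\operatorname{int}\sum_jZ_j(\theta_j)$ at every occupational profile $\boldsymbol\theta=(\theta_j)$.*

A trade profile $\boldsymbol z$ is *feasible* at $\boldsymbol\theta$ if $z_i\in Z_i(\theta_i)$ for all $i$ and $\sum_iz_i=0$. As in Section 5 of CGM, the two economies have the same population and the same occupations. Norms are Euclidean and balls are closed.

Let $R_i$ be the largest norm of a trade that $i$ can make in any occupation, and put
$$
R=\max_iR_i,\qquad H=\sum_{i:\,|\Theta_i|>1}R_i^2 .
$$
Thus $H$ is an unnormalized Herfindahl index of those who have an occupational choice. Let $K$ bound every $|v_i|$. The function $(e,\boldsymbol\theta)\mapsto\sum_i\max_{z\in Z_i(\theta_i)}e\cdot z$ is continuous and positive for unit vectors $e$. Hence there is $r>0$ such that every set $\sum_iZ_i(\theta_i)$ contains the ball of radius $r$ around $0$.

For $p\in\mathbb R^L$, define
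$$
\varphi_i(p,\theta_i)=\max_{z\in Z_i(\theta_i)}\{v_i(z,\theta_i)-p\cdot z\},\qquad
V_i(p)=\max_{\theta_i\in\Theta_i}\varphi_i(p,\theta_i),\qquad V=\sum_iV_i .
$$
The demand set $D_i(p,\theta_i)$ consists of the maximizers in the first problem. Individual $i$ is *satiated* if her trade lies in $D_i(0,\theta_i)$. The function $V$ is convex and $V(p)\ge r\|p\|-nK$, so it has a minimizer $p^\circ$.

Adding two optimality inequalities gives the law of demand,
$$
(p'-p)\cdot(z-z')\ge0\qquad\text{for } z\in D_i(p,\theta_i),\ z'\in D_i(p',\theta_i).\tag{1}
$$

**Definition 1.** Let $P$ be a convex set of prices with nonempty interior. The *slope* $a_i$ of individual $i$ on $P$ is the largest $a\ge0$ such that the left side of (1) is at least $a\|p'-p\|^2$ for all $p,p'\in P$, all $\theta_i\in\Theta_i$ and all corresponding demands. The *depth* of the market on $P$ is
$$
A=\sum_ia_i-\max_ia_i .
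$$
If $P$ is a single point, we set $A=0$.

This definition imposes no restriction, since slopes may be zero. An individual with valuation $b(\theta_i)\cdot z-\|z\|^2/(2a)-c(\theta_i)$ and interior demands on $P$ has slope $a$.

For our results on large societies, we fix a base society with $T$ members, called types. Its *$k$-replica* has $k$ individuals of each type, so $n=kT$. In that context, $V$, $p^\circ$, $r$, $R$ and $K$ refer to the base society. When valuations are strictly concave in trades, demand is a continuous function $d_i(p,\theta_i)$, and we write $s_i=d_i(0,\theta_i)$ for the satiation trade.

**Definition 2.** (a) Resources are *scarce* if $V(p^\circ)<V(0)$.

(b) Let valuations be strictly concave. A price $p$ *clears* a family $\nu=(\nu_t)$ of probability measures on the sets $\Theta_t$ if $\sum_t\int d_t(p,\theta)\,d\nu_t(\theta)=0$. Prices are *determinate* if no such family is cleared by two different prices.

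To interpret (a), let $B_i$ be the set of $i$'s ideal trades, those $z$ for which some pair $(z,\theta_i)$ maximizes $v_i$. The subdifferential of the maximum of a compact family of affine functions is the convex hull of the gradients of the maximizers (Hiriart-Urruty and Lemaréchal, 2001, Chapter D). So $\partial V(0)=-\sum_i\operatorname{conv}B_i$, and
$$
\text{resources are scarce}\iff 0\notin\sum_i\operatorname{conv}B_i.\tag{2}
$$
In words, ideal trades cannot be balanced, even on average.

As for (b), if two prices clear $\nu$, then (1) holds with equality almost everywhere, so almost everyone demands the same trade at both. Prices are therefore determinate if one type has a differentiable valuation and interior demands at all clearing prices. This parallels Proposition 7 of CGM.

## 3. The Jungle

A hierarchy $h$ lists the individuals from the strongest, $h(1)$, to the weakest, $h(n)$. A feasible trade profile is a *local jungle equilibrium* at $(\boldsymbol\theta,h)$ if no other feasible profile raises the valuation of one individual while preserving the valuations of all the others, except possibly one who ranks below her.

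The *serial dictatorship* maximizes the valuations lexicographically, in the order $h$, over feasible trade profiles. Its outcomes are local jungle equilibria (CGM, Proposition 1). The payoff $\pi_i^{\mathcal J}(\boldsymbol\theta)$ is $i$'s expected valuation in the serial dictatorship when $h$ is drawn uniformly. An *occupational equilibrium in the jungle* is a pure Nash equilibrium of the game with these payoffs.

### 3.1 The Cost of Coercion

Coercion drives almost everyone to one of two extremes.

**Lemma 1.** *In a local jungle equilibrium $\boldsymbol z$ at $(\boldsymbol\theta,h)$, all individuals but at most one are satiated or trade on the boundary of their trade sets in $\mathbb R^L$.*

*Proof.* Suppose $i$ and $j$ are both unsatiated and have interior trades, with $i$ ranked above $j$. Choose $s\in D_i(0,\theta_i)$. Add $\epsilon(s-z_i)$ to $i$'s trade and subtract it from $j$'s. For small $\epsilon>0$ the new profile is feasible, because $Z_i(\theta_i)$ is convex and $z_j$ is interior. By concavity $i$ is strictly better off, and no third party is affected. This contradicts equilibrium. ∎

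Either extreme costs a triangle of the kind measured by Harberger (1954). In the next two results, $q$ is any price, $0<\rho\le\|q\|$, and slopes and depth are taken on a convex set containing the ball of radius $\rho$ around $q$.

**Lemma 2.** *Let $z\in Z_i(\theta_i)$ and let $e$ be a unit vector. Suppose that either (i) $z\in D_i(0,\theta_i)$ and $e=q/\|q\|$, or (ii) $z$ maximizes $e\cdot z'$ over $z'\in Z_i(\theta_i)$. Then*
$$
v_i(z,\theta_i)-q\cdot z\ \le\ V_i(q)-\tfrac12a_i\rho^2 .
$$

*Proof.* For $\lambda\in[0,\rho]$, put $p_\lambda=q-(\rho-\lambda)e$ and choose $z_\lambda\in D_i(p_\lambda,\theta_i)$. The function
$$
f(\lambda)=\varphi_i(p_\lambda,\theta_i)-v_i(z,\theta_i)+p_\lambda\cdot z
$$
is nonnegative, convex and Lipschitz, and $e\cdot(z-z_\lambda)$ is a subgradient at $\lambda$.

We can arrange that $e\cdot(z-z_0)\ge0$. In case (ii) this is immediate. In case (i), $p_0=(\|q\|-\rho)e$. If $p_0\ne0$, apply (1) to the prices $0$ and $p_0$. If $p_0=0$, choose $z_0=z$.

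By Definition 1, $e\cdot(z_0-z_\lambda)\ge a_i\lambda$. Hence
$$
f(\rho)=f(0)+\int_0^\rho e\cdot(z-z_\lambda)\,d\lambda\ \ge\ \tfrac12a_i\rho^2 .
$$
The claim follows because $p_\rho=q$ and $\varphi_i(q,\theta_i)\le V_i(q)$. ∎

**Proposition 1.** *For every $\boldsymbol\theta$, every $h$ and every local jungle equilibrium $\boldsymbol z$ at $(\boldsymbol\theta,h)$,*
$$
\sum_iv_i(z_i,\theta_i)\ \le\ V(q)-\tfrac12A\rho^2 .
$$
*The inequality also holds for $\rho=0$.*

*Proof.* Everyone satisfies $v_i(z_i,\theta_i)-q\cdot z_i\le V_i(q)$. Summing and using $\sum_iz_i=0$ settles the case $\rho=0$. Let $\rho>0$. A boundary point of a convex set maximizes a nonzero linear function on it. By Lemma 1, Lemma 2 therefore applies to all individuals but at most one, and their slopes add up to at least $A$. Summing again gives the result. ∎

Jungle equilibria need not be serial dictatorship outcomes, as Houba, Luttens and Weikard (2017) and CGM point out. Proposition 1 covers all of them.

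### 3.2 Large Jungles

When the hierarchy is uniformly random and the society is large, we can dispense with slopes.

**Lemma 3.** *Consider the replicas of a society with strictly concave valuations.*

*(a) There is $\gamma>0$ such that, for all large $k$ and all occupational profiles, each individual is satiated with probability at least $\gamma$.*

*(b) Along any sequence of profiles with $k\to\infty$ and $\sum_is_i=o(k)$, the probability that $i$ is satiated tends to one, uniformly in $i$.*

*Proof.* Let $x$ be the sum of the satiation trades of the first $m$ individuals in the hierarchy. Suppose that, for some integer $j\ge1$,
$$
\|x\|\le jr\quad\text{and the other individuals include at least } j \text{ of each type.}\tag{3}
$$
The others can then absorb $-x$: each of $j$ copies of the base society trades $-x/j$ in total, and the rest trade zero. So a feasible profile satiates the first $m$ individuals, and hence so does the serial dictatorship.

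(a) Take $m=\lfloor kr/(R+r)\rfloor$ and $j=k-m$. Then $\|x\|\le mR\le jr$, so (3) holds for every hierarchy. Each individual is among the first $m$ with probability $m/(kT)$, which has a positive limit.

(b) Fix $\eta\in(0,1)$, and take $m=\lfloor(1-\eta)n\rfloor$ and $j=\lfloor\eta k/2\rfloor$. The first $m$ individuals are a sample without replacement. So $x$ has mean $(m/n)\sum_is_i=o(k)$, and $\mathbb E\|x-\mathbb Ex\|^2\le nR^2$. The number of remaining individuals of a given type has mean at least $\eta k$ and variance at most $n$. By Chebyshev's inequality, (3) holds with probability tending to one. Each individual is thus satiated with probability at least $1-\eta-o(1)$, and $\eta$ is arbitrary. ∎

**Proposition 2.** *Suppose valuations are strictly concave and resources are scarce. There is $c_0>0$ such that, for all large $k$,*
$$
\sum_i\pi_i^{\mathcal J}(\boldsymbol\theta)\ \le\ k\,\big(V(p^\circ)-c_0\big)
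$$
*at every occupational equilibrium in the jungle. If prices are also determinate, this holds at every occupational profile.*

*Proof.* Let $\ell_i(z,\theta_i)=V_i(p^\circ)-v_i(z,\theta_i)+p^\circ\cdot z\ge0$, and let $\boldsymbol z$ be the random outcome of the serial dictatorship. Since trades balance,
$$
kV(p^\circ)-\sum_i\pi_i^{\mathcal J}(\boldsymbol\theta)=\sum_i\mathbb E\,\ell_i(z_i,\theta_i)\ \ge\ 0.\tag{4}
$$
If either claim fails, there is a sequence of profiles of the relevant kind, with $k\to\infty$, along which (4) is $o(k)$.

The function $\ell_i$ is continuous on a compact set and vanishes only where $z=d_i(p^\circ,\theta_i)$. There are finitely many types, so for each $\epsilon>0$ there is a constant $C_\epsilon$ with $\|z-d_i(p^\circ,\theta_i)\|\le\epsilon+C_\epsilon\ell_i(z,\theta_i)$ throughout. It follows that
$$
\sum_i\mathbb E\,\|z_i-d_i(p^\circ,\theta_i)\|=o(k).
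$$
Because $\sum_iz_i=0$, this gives the first relation in (5) below. By Lemma 3(a), it also gives $\sum_i\|s_i-d_i(p^\circ,\theta_i)\|=o(k)$, and hence the second:
$$
\sum_id_i(p^\circ,\theta_i)=o(k),\qquad \sum_is_i=o(k).\tag{5}
$$

Suppose first that prices are determinate. Along a subsequence, the empirical distributions of occupations of the $T$ types converge weakly to some $\nu$. By (5), both $p^\circ$ and $0$ clear $\nu$. Scarcity implies $p^\circ\ne0$, a contradiction.

Suppose instead that the profiles are occupational equilibria. For each $k$, take an individual with the largest value of $V_i(0)-\pi_i^{\mathcal J}(\boldsymbol\theta)$, and let her switch to an occupation attaining $V_i(0)$. The sum of satiation trades changes by at most $2R$, so it remains $o(k)$. By Lemma 3(b), the switch gives her $V_i(0)-o(1)$. As it is not profitable, $\sum_i\pi_i^{\mathcal J}(\boldsymbol\theta)\ge kV(0)-o(k)$. This contradicts (4), because $V(0)>V(p^\circ)$. ∎

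## 4. The Market

A *local market equilibrium* at $\boldsymbol\theta$ is a feasible $\boldsymbol z$ together with a price $p$ such that $z_i\in D_i(p,\theta_i)$ for all $i$. One always exists (CGM, Proposition 4).

Equilibrium prices are bounded, uniformly over profiles and replicas. Indeed, if $p\ne0$ in the $k$-replica, there are individually feasible trades that sum to $-krp/\|p\|$. Comparing them with the equilibrium trades gives $kr\|p\|\le2kTK$.

Fix any Borel selection $p(\boldsymbol\theta)$ of equilibrium prices, and let $\pi_i^{\mathcal M}(\boldsymbol\theta)=\varphi_i(p(\boldsymbol\theta),\theta_i)$. An *occupational equilibrium in the market* is a Nash equilibrium $\sigma$, pure or mixed, of the game with these payoffs. We write $\pi_i^{\mathcal M}(\sigma)$ for the expected payoff. When prices are unique at every profile, a mixed equilibrium exists (CGM, Proposition 6 and Theorem 4).

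**Definition 3.** The *price impact* of individual $i$ at $\sigma$ is
$$
\delta_i=\sup_{\theta_i'\in\Theta_i}\mathbb E_\sigma\|p(\theta_i',\boldsymbol\theta_{-i})-p(\boldsymbol\theta)\| .
$$

At an equilibrium that is perfectly competitive in the sense of CGM, every $\delta_i$ is zero. The next lemma keeps track of the error in their deviation argument. Estimates of this kind are standard in the study of large markets; see Cole and Tao (2016).

**Lemma 4.** *If $\sigma$ is an occupational equilibrium in the market and $\bar p=\mathbb E_\sigma p(\boldsymbol\theta)$, then $\pi_i^{\mathcal M}(\sigma)\ge V_i(\bar p)-R_i\delta_i$ for all $i$.*

*Proof.* Let $(z,\theta_i')$ attain $V_i(\bar p)$. Individual $i$ can choose $\theta_i'$ and trade $z$ at whatever price results. Thus
$$
\pi_i^{\mathcal M}(\sigma)\ge v_i(z,\theta_i')-z\cdot\mathbb E_\sigma p(\theta_i',\boldsymbol\theta_{-i})\ge V_i(\bar p)-R_i\delta_i.\qquad∎
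$$

The same depth that makes coercion costly keeps price impact small.

**Proposition 3.** *Let the market have depth $A>0$ on $P$. Let $q\in P$ be an equilibrium price at $\boldsymbol\theta$, and let $p'$ be one at $\boldsymbol\theta'=(\theta_i',\boldsymbol\theta_{-i})$. Suppose that either $p'\in P$, or $P$ contains a ball around $q$ of radius $\rho>0$ with $A\rho\ge2R_i$. Then $\|p'-q\|\le2R_i/A$.*

*Proof.* Let $\boldsymbol z$ and $\boldsymbol z'$ be the associated trade profiles. We may assume $p'=q+\delta e$ with $\delta>0$ and $\|e\|=1$. Put $\lambda=\delta$ in the first case and $\lambda=\min\{\delta,\rho\}$ in the second, so that $q+\lambda e\in P$.

Choose $y_i\in D_i(q,\theta_i')$, and put $y_j=z_j$ for $j\ne i$. Then $y_j\in D_j(q,\theta_j')$ for all $j$. Apply Definition 1 between $q$ and $q+\lambda e$ and, if $\lambda<\delta$, apply (1) between $q+\lambda e$ and $p'$. This gives $e\cdot(y_j-z_j')\ge a_j\lambda$ for all $j$. Since $\sum_jy_j=y_i-z_i$ and $\sum_jz_j'=0$,
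$$
2R_i\ \ge\ e\cdot(y_i-z_i)\ \ge\ \lambda\sum_ja_j\ >\ \lambda A .
$$
So $\lambda<2R_i/A$. In the second case this forces $\lambda<\rho$, and therefore $\lambda=\delta$ in both cases. ∎

For large societies, the continuity argument of Roberts and Postlewaite (1976) takes the following form.

**Lemma 5.** *Suppose valuations are strictly concave and prices are determinate. Then the supremum of $\|p(\theta_i',\boldsymbol\theta_{-i})-p(\boldsymbol\theta)\|$ over all $i$, $\theta_i'$ and $\boldsymbol\theta$ in the $k$-replica tends to zero as $k\to\infty$.*

*Proof.* Otherwise there are pairs of profiles, with $k\to\infty$, that differ in one occupation and whose prices stay a fixed distance apart. Pass to a subsequence along which both prices converge and the empirical distributions of occupations converge weakly. The two profiles have the same limit $\nu$. Demand is uniformly continuous on compact sets, so both limit prices clear $\nu$. This contradicts determinacy. ∎

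## 5. The Two Economies Compared

### 5.1 Finite Societies

**Theorem 1.** *Let $\boldsymbol\theta^*$ be a pure occupational equilibrium in the market, with price $p^*$. Let $0\le\rho\le\|p^*\|$, and let $A$ be the depth on the ball of radius $\rho$ around $p^*$. Let $\boldsymbol z$ be a local jungle equilibrium at any occupational profile $\boldsymbol\theta$ and any hierarchy.*

*(a) One has*
$$
\sum_i\pi_i^{\mathcal M}(\boldsymbol\theta^*)-\sum_iv_i(z_i,\theta_i)\ \ge\ \frac{A\rho^2}{2}-\sum_iR_i\delta_i.\tag{6}
$$

*(b) If $A>0$ and $A\rho\ge2\sqrt H$, then*
$$
\sum_i\pi_i^{\mathcal M}(\boldsymbol\theta^*)-\sum_iv_i(z_i,\theta_i)\ \ge\ \frac{A\rho^2}{2}-\frac{2H}{A}\ \ge\ 0,\tag{7}
$$
*and the last inequality is strict if $A\rho>2\sqrt H$.*

*(c) If the factor $2$ in the hypothesis of (b) is replaced by any smaller number, the market can have a strictly lower aggregate payoff than an occupational equilibrium in the jungle, even when $L=1$.*

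*Proof.* (a) Sum Lemma 4 over individuals, and subtract the bound of Proposition 1 with $q=p^*$.

(b) An individual with only one occupation has $\delta_i=0$. Any other individual has $2R_i\le2\sqrt H\le A\rho$, so $\delta_i\le2R_i/A$ by Proposition 3. Hence $\sum_iR_i\delta_i\le2H/A$, and (7) follows from (6).

(c) See Example 1 below. ∎

Averaging (6) over hierarchies, with every $\delta_i=0$, gives Theorem 3 of CGM with the additional margin $A\rho^2/2$. Since the bounds hold hierarchy by hierarchy, they also apply when power depends on occupations, or when a planner assigns both ranks and occupations in the jungle.

Part (b) needs few responsive traders. It applies as soon as $1+2R\sqrt n/(a\rho)$ individuals have slope at least $a>0$ within $\rho$ of $p^*$. The others need only satisfy Assumption 1. An individual has positive slope only if she responds to prices in every direction, and Appendix A gives a version for individuals who trade different goods.

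The threshold can also be stated without reference to a particular occupational equilibrium.

**Corollary 1.** *Let $0<\rho\le\|p^\circ\|$. Let $P$ be a convex set containing all local equilibrium prices and the ball of radius $\rho$ around $p^\circ$. If the depth on $P$ satisfies $A>0$ and $A\rho\ge2\sqrt H$, then (7) holds for every occupational equilibrium in the market, pure or mixed.*

*Proof.* By Proposition 3 and Lemma 4, the aggregate market payoff is at least $V(\bar p)-2H/A\ge V(p^\circ)-2H/A$. Apply Proposition 1 with $q=p^\circ$. ∎

**Example 1.** Let $L=1$. Fix an integer $m\ge1$ and an even integer $N\ge2m$. There are $2m$ dealers and $N$ specialists, so $n=N+2m$.

A dealer has one occupation, trade set $[-N,N]$ and valuation $z-z^2/2$. Specialist $i$ has a sign $\omega_i$, equal to $1$ for half of the specialists and to $-1$ for the rest. Her occupations and her trades both range over $[-1,1]$, and
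$$
v_i(z,\theta)=u_i(\theta)-3n|z-\theta|,\qquad u_i(\theta)=\theta+\frac{\theta(\theta-\omega_i)}{2m}.
$$
Assumption 1 holds, and $|u_i'|<3$.

Consider first the market. A specialist demands $\theta_i$ when $|p|<3n$, and a dealer demands $1-p$ when $|1-p|\le N$. So the unique equilibrium price is $1+\sum_i\theta_i/(2m)$, where the sum is over specialists. At the profile $\theta_i^*=\omega_i$, the price is $p^*=1$ and every payoff is zero. A specialist who deviates to $\theta$ obtains
$$
u_i(\theta)-\theta\Big(1+\frac{\theta-\omega_i}{2m}\Big)=0 .
$$
Thus $\boldsymbol\theta^*$ is an occupational equilibrium, and each specialist has $\delta_i=1/m$. With $\rho=1$, dealers have slope one and specialists have slope zero. Hence $A=2m-1$ and $H=N$.

In the jungle, let $m$ of the specialists with $\omega_i=-1$ choose $\theta_i=-1$, and let all other specialists choose $\theta_i=-\omega_i$. The specialists' satiation trades sum to $-2m$, and each dealer's satiation trade is $1$. So everyone is satiated under every hierarchy, and the aggregate payoff is
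$$
2m\cdot\frac12-2m+\frac{N-m}{m}=\frac Nm-m-1 .
$$

This profile is an occupational equilibrium in the jungle. Suppose specialist $i$ deviates to $\theta'$. Her valuation never exceeds $u_i(\theta')$. The original trade profile is still feasible, and it is the only one that satiates everyone else. When she ranks last, which has probability $1/n$, she is therefore made to trade $\theta_i$. Her payoff is at most $u_i(\theta')-3|\theta'-\theta_i|\le u_i(\theta_i)$.

The left side of (6) equals $m+1-N/m$ and the right side equals $m-\frac12-N/m$. So (6) is within $3/2$ of equality for all $m$ and $N$. Taking $N$ large shows that the jungle can win by any amount, however small the price impact $1/m$.

Finally, take $N=m^2+m+2$. The jungle wins by $2/m$, although
$$
A\rho=2m-1\ \ge\ 2\sqrt H-3 .
$$
Letting $m\to\infty$ proves Theorem 1(c). ◇

### 5.2 Large Societies

**Theorem 2.** *Consider the replicas of a society with strictly concave valuations.*

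*(a) Suppose resources are scarce. There are $\epsilon,c>0$ and $k_0$ such that, for all $k\ge k_0$,*
$$
\sum_i\pi_i^{\mathcal M}(\sigma)\ \ge\ \sum_i\pi_i^{\mathcal J}(\boldsymbol\theta)+ck\tag{8}
$$
*for every occupational equilibrium $\sigma$ in the market with $\frac1n\sum_i\delta_i\le\epsilon$ and every occupational equilibrium $\boldsymbol\theta$ in the jungle.*

*(b) Suppose resources are scarce and prices are determinate. There are $c>0$ and $k_0$ such that, for all $k\ge k_0$, (8) holds for every occupational equilibrium $\sigma$ in the market and every occupational profile $\boldsymbol\theta$.*

*(c) If resources are not scarce, there are profiles $\boldsymbol\theta^k$ at which the aggregate jungle payoff is at least the largest aggregate market payoff minus $o(k)$.*

*Proof.* (a) By Lemma 4,
$$
\sum_i\pi_i^{\mathcal M}(\sigma)\ge kV(\bar p)-R\sum_i\delta_i\ge k\big(V(p^\circ)-TR\epsilon\big).
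$$
Take $c_0$ from Proposition 2, and set $\epsilon=c_0/(2TR)$ and $c=c_0/2$.

(b) By Lemma 5, for large $k$ we have $\delta_i\le\epsilon$ for all $i$ and all $\sigma$. Argue as in (a), using the second claim of Proposition 2.

(c) By (2), zero is a sum over types of finite convex combinations of ideal trades. Assign the individuals of each type to the corresponding occupations in these proportions, up to rounding. Then $\sum_is_i$ stays bounded, and Lemma 3(b) gives $\sum_i\pi_i^{\mathcal J}(\boldsymbol\theta^k)\ge kV(0)-o(k)$. Market payoffs add up to a sum of valuations, which is at most $kV(0)$. ∎

Thus, given strict concavity and determinate prices, scarcity is necessary and sufficient for the market to lead every jungle profile by a margin proportional to the population.

### 5.3 Individual Comparison

For identical individuals, CGM show that everyone weakly prefers the market to a symmetric equilibrium in the jungle. In an asymmetric equilibrium, a minority might conceivably prosper at the expense of the rest. This does not happen in large societies whose trade sets are strictly convex and *smooth*, meaning that each boundary point has a unique outer unit normal. Both properties are automatic when $L=1$.

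**Theorem 3.** *Suppose there is one type, valuations are strictly concave, resources are scarce, prices are determinate, and every trade set is strictly convex and smooth. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$,*
$$
\pi_i^{\mathcal M}(\sigma)\ \ge\ \pi_i^{\mathcal J}(\boldsymbol\theta)+c
$$
*for every individual $i$, every occupational equilibrium $\sigma$ in the market and every occupational equilibrium $\boldsymbol\theta$ in the jungle.*

*Proof.* By Lemmas 4 and 5, every market payoff is at least $V(p^\circ)-o(1)$. By Proposition 2, the average jungle payoff is at most $V(p^\circ)-c_0$. By Proposition 5 in Appendix B, every jungle payoff is within $o(1)$ of this average. The error terms are uniform over individuals and equilibria, so we may take $c=c_0/2$. ∎

**Example 2.** Take $n$ copies of the individual in Example 3 of CGM. Occupations lie in $[-1,1]$, the trade set is the disk of radius $3$, and
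$$
v(z,\theta)=3+(1+\theta)z_1+(1-\theta)z_2-\tfrac12(\|z\|^2+\theta^2).
$$
A distribution of occupations with mean $\bar\theta$ is cleared by the price $(1+\bar\theta,1-\bar\theta)$. Demands at this price have norm at most $2\sqrt2$ and are interior, so prices are determinate. The ideal trades are $(2,0)$ and $(0,2)$, so resources are scarce. Theorems 2(b) and 3 apply. Yet every change of occupation moves the price, so no equilibrium is perfectly competitive for any $n$. ◇

# Appendix

## A. Specialized Traders

For the serial dictatorship, Lemma 1 can be refined: the weak are all pushed in the same direction.

**Lemma 6.** *For each outcome $\boldsymbol z$ of the serial dictatorship there are a position $\tau$ and a unit vector $e$ such that everyone ranked above $\tau$ is satiated, and the trade of everyone ranked below $\tau$ maximizes $e\cdot z$ over her trade set.*

*Proof.* If the first $n-1$ individuals are satiated, take $\tau=n$ and any $e$. Otherwise let $\tau<n$ be the first unsatiated position, and let $I$ be the set of individuals ranked below it. If $\sum_{i\in I}z_i$ were interior to $\sum_{i\in I}Z_i(\theta_i)$, then $h(\tau)$ could move toward a satiation trade while $I$ absorbed the change. She would gain and nobody stronger would be affected, contradicting lexicographic optimality. So $\sum_{i\in I}z_i$ is a boundary point, and it maximizes $e\cdot z$ over the sum of the sets for some unit vector $e$. Each summand then maximizes $e\cdot z$ over its own set. ∎

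In both appendices we generate the hierarchy by independent uniform labels $U_i\in[0,1]$, with lower labels stronger. We write $\hat u$ for the label of $h(\tau)$ and $\hat e$ for the direction in Lemma 6, making one choice of $(\tau,e)$ per hierarchy.

Suppose that, on the relevant set of prices and for all occupations, the left side of (1) is at least $(p'-p)\cdot Q_i(p'-p)$. Here $Q_i$ is a symmetric positive semidefinite matrix, which may be singular. With $Q=\sum_iQ_i$ and the Frobenius norm $\|\cdot\|_F$, define
$$
\hat A=\lambda_{\min}(Q)-8\Big(\sum_i\|Q_i\|_F^2\Big)^{1/2}.
$$
If $Q$ is nonsingular, the first term grows like $k$ under replication and the second only like $\sqrt k$.

**Proposition 4.** *If $\hat A>0$, then Theorem 1(a)–(b) and Corollary 1 hold with $\hat A$ in place of $A$ and with the expected payoff $\sum_i\pi_i^{\mathcal J}(\boldsymbol\theta)$ in place of $\sum_iv_i(z_i,\theta_i)$.*

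*Proof.* The proofs of Lemma 2 and Proposition 3 use slopes only in the direction $e$, so $a_i$ may be replaced there by $e\cdot Q_ie$. Since $e\cdot Qe>\hat A$, Proposition 3 holds with $\hat A$.

It remains to prove Proposition 1 in expectation, for $\rho>0$. Put $e_0=q/\|q\|$ and
$$
\Xi=\sup_{u\in[0,1]}\Big\|\sum_i(\mathbf 1\{U_i\le u\}-u)Q_i\Big\|_F .
$$
The sums $\sum_{U_i<\hat u}Q_i$ and $\sum_{U_i>\hat u}Q_i$ lie within $\Xi$ of $\hat uQ$ and $(1-\hat u)Q$, respectively. Lemmas 2 and 6 then give
$$
V(q)-\sum_iv_i(z_i,\theta_i)\ge\frac{\rho^2}{2}\Big(\sum_{U_i<\hat u}e_0\cdot Q_ie_0+\sum_{U_i>\hat u}\hat e\cdot Q_i\hat e\Big)\ge\frac{\rho^2}{2}\big(\lambda_{\min}(Q)-2\Xi\big).
$$

We bound $\mathbb E\,\Xi$ by the usual symmetrization. Write $u=\mathbb E\mathbf 1\{U_i'\le u\}$ for an independent copy $U'$ of the labels, and apply Jensen's inequality. The resulting differences are symmetric, so for independent random signs $\xi_i$,
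$$
\mathbb E\,\Xi\le2\,\mathbb E\sup_u\Big\|\sum_{U_i\le u}\xi_iQ_i\Big\|_F .
$$
Given the labels, these sums are the successive values of a martingale. Doob's $L^2$ maximal inequality bounds the expected supremum by $2(\sum_i\|Q_i\|_F^2)^{1/2}$. Hence $\lambda_{\min}(Q)-2\,\mathbb E\,\Xi\ge\hat A$, as required. ∎

## B. Equal Treatment in Large Jungles

**Proposition 5.** *Suppose there is one type, valuations are strictly concave, and every trade set is strictly convex and smooth. Then $\max_{i,j}|\pi_i^{\mathcal J}(\boldsymbol\theta)-\pi_j^{\mathcal J}(\boldsymbol\theta)|\to0$ as $n\to\infty$, uniformly over occupational equilibria in the jungle.*

*Proof.* Let $s(\theta)$ be the satiation trade, and let $y(e,\theta)$ maximize $e\cdot z$ over $Z(\theta)$ for a unit vector $e$. Both are unique, and hence continuous by Berge's theorem. In the first three steps we consider any sequence of profiles $\boldsymbol\theta^n$ whose empirical distributions converge weakly to some $\nu$. Put
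$$
\bar s=\int s\,d\nu,\qquad\bar y(e)=\int y(e,\theta)\,d\nu(\theta),\qquad F(u,e)=u\bar s+(1-u)\bar y(e).
$$
Every trade set contains the ball of radius $r$ around $0$, so $e\cdot\bar y(e)\ge r>0$.

*Step 1: $F(\hat u,\hat e)\to0$ in probability.* Define
$$
F_n(u,e)=\frac1n\sum_i\big[\mathbf 1\{U_i\le u\}\,s(\theta_i^n)+\mathbf 1\{U_i>u\}\,y(e,\theta_i^n)\big].
$$
For fixed $(u,e)$, Chebyshev's inequality gives $F_n(u,e)\to F(u,e)$ in probability. Moreover, $\|F_n(u,e)-F_n(u',e')\|$ is at most $2R$ times the fraction of labels between $u$ and $u'$, plus $\sup_\theta\|y(e,\theta)-y(e',\theta)\|$. Approximation by a finite grid therefore makes the convergence uniform in $(u,e)$. By Lemma 6 and the balance of trades, $\|F_n(\hat u,\hat e)\|\le2R/n$. The claim follows. By compactness, it also follows that $F$ has a zero.

*Step 2: the limit of $(\hat u,\hat e)$.* If $\bar s=0$, then $\|F(u,e)\|\ge(1-u)r$, so $\hat u\to1$ in probability. In this case put $u^*=1$ and choose any unit vector $e^*$.

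Suppose $\bar s\ne0$. Any zero $(u,e)$ of $F$ has $0<u<1$ and $\bar y(e)=-\alpha\bar s$, where $\alpha=u/(1-u)$. If $(u',e')$ is another zero, then $\bar y(e')=(\alpha'/\alpha)\bar y(e)$. Since $e\cdot\bar y(e')\le e\cdot\bar y(e)$ and the right side is positive, $\alpha'\le\alpha$. By symmetry $\alpha'=\alpha$, so $u'=u$ and $\bar y(e')=\bar y(e)$.

The inequality $e\cdot y(e',\theta)\le e\cdot y(e,\theta)$ is then an equality for $\nu$-almost every $\theta$. For such $\theta$, both $e$ and $e'$ are outer normals to $Z(\theta)$ at $y(e',\theta)$, and smoothness gives $e=e'$. Thus $F$ has a unique zero $(u^*,e^*)$. By Step 1 and compactness, $(\hat u,\hat e)\to(u^*,e^*)$ in probability.

*Step 3: payoffs.* Define
$$
W(\theta)=u^*\,v(s(\theta),\theta)+(1-u^*)\,v(y(e^*,\theta),\theta).
$$
This function depends on the sequence only through $\nu$. Individual $i$ trades $s(\theta_i^n)$ if $U_i<\hat u$ and $y(\hat e,\theta_i^n)$ if $U_i>\hat u$. For any $\eta>0$, her label lies strictly on the same side of $\hat u$ as of $u^*$, except with probability at most $2\eta+\Pr(|\hat u-u^*|>\eta)$. This bound does not depend on $i$. Since $v(y(e,\theta),\theta)$ is uniformly continuous and valuations are bounded,
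$$
\max_i|\pi_i^{\mathcal J}(\boldsymbol\theta^n)-W(\theta_i^n)|\to0.\tag{9}
$$

*Step 4: imitation.* Suppose the proposition fails. Then there are $\epsilon>0$ and a sequence of equilibria $\boldsymbol\theta^n$, with $n\to\infty$, in each of which some individual $j$ obtains at least $\epsilon$ more than some individual $i$. Pass to a subsequence whose empirical distributions converge to some $\nu$. If $i$ adopts $j$'s occupation, the modified profiles have the same limit $\nu$. Applying (9) to both sequences gives
$$
\pi_i^{\mathcal J}(\theta_j^n,\boldsymbol\theta_{-i}^n)=W(\theta_j^n)+o(1)=\pi_j^{\mathcal J}(\boldsymbol\theta^n)+o(1).
$$
For large $n$ the deviation is profitable, a contradiction. ∎
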